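\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\YY{\mathbb{Y}}
\def\BB{\mathbb{B}}
\def\KK{\mathbb{K}}
\def\C{\mathcal{C}}
\def\M{\mathcal{M}}
\def\O{\mathcal{O}}
\def\Sch{\mathcal{S}}
\def\n{\mathbf{n}}

\title{Sharp bounds for the out-of-sample extension of shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A shallow kernel network with centers on a manifold is defined on the whole ambient space. We ask how large its error can be off the manifold if its error on the manifold is $\epsilon$ and its coefficients have bounded $\ell^1$ norm. For positive definite radial kernels of finite smoothness $r$, such as the Laplace and Mat\'ern kernels, and closed $q$-dimensional manifolds of class $C^k$, $k>1$, the answer is $\epsilon^\theta$ with
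$$
\theta=\min\Big\{1,\ \max\Big\{\frac12,\ \frac{k}{q+r}\Big\}\Big\},
$$
up to a logarithm when $k=q+r$. The exponent cannot be improved on a generic $C^k$ manifold. For $k>q+r$ the estimate is a maximum principle and needs no condition on the coefficients.

We deduce that the worst case error in recovering a Nystr\"om extension from $N$ values on the manifold has the exact order $N^{-\theta(1+r/q)}$ when $k\ne q+r$. Networks with $N$ neurons and ambient error $\O(N^{-1-r/q})$ always exist. If $k<q+r$, no procedure can be guaranteed to find them from such data.
\end{abstract}

\section{Introduction}

In manifold learning, the training data lie on a compact manifold $\YY\subset\RR^Q$ of dimension $q$. A new datum need not lie on $\YY$. Kernel models handle this by the Nystr\"om extension: a target function $f=\int_\YY G(\circ,y)d\tau(y)$ is evaluated off $\YY$ by the same formula, and so is a network $\sum_i a_iG(\circ,y_i)$ with centers $y_i\in\YY$.

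Mhaskar \cite{mhaskar} proved that the extension can be approximated at a rate governed by $q$ rather than $Q$. For example, let $G(x,y)=\exp(-|x-y|)$ and let $\tau$ have a bounded density on $\YY$. Then \cite[Corollaries~4.3 and 4.4]{mhaskar} give, for any $\varepsilon>0$, a network with $N$ neurons whose error is $\O(N^{-1-1/q+\varepsilon})$ both on and off the manifold. This network is constructed from the measure $\tau$. A learner does not see $\tau$, but only values of $f$ on $\YY$. This suggests the following question.

\begin{quote}
\emph{If a network is close to $f$ on $\YY$, how close must it be to the Nystr\"om extension of $f$ off $\YY$?}
\end{quote}

We answer this question for radial kernels of finite smoothness. The answer depends on the smoothness of the manifold, which plays no role in the bounds of \cite{mhaskar}. In the example above, no accuracy is lost if $\YY$ has more than $q+1$ derivatives. If it has only $(q+1)/2$ derivatives, half of the correct digits can be lost, whatever the learning procedure. Between these thresholds the exponent varies linearly.

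Section~\ref{techsect} reviews the earlier work and explains the source of the two thresholds. The main theorems are stated in Section~\ref{mainsect}. In Section~\ref{appsect} we apply them to eigenfunctions and to kernel interpolation, and discuss the Gaussian kernel. The proofs are in Section~\ref{pfsect}.

\section{Technical introduction}\label{techsect}

By a measure we mean a finite signed Borel measure. We write $G\mu=\int G(\circ,y)d\mu(y)$, denote the supremum norm on a set $A$ by $\|\cdot\|_A$, and omit the subscript if $A=\RR^Q$. If $f=G\tau$ and $P=\sum a_iG(\circ,y_i)$, then $f-P=G\mu$ for a measure $\mu$ on $\YY$ with $\|\mu\|_{TV}\le\|\tau\|_{TV}+\sum|a_i|$. So the problem is to bound $\|G\mu\|$ in terms of $\|G\mu\|_\YY$ and $\|\mu\|_{TV}$.

For a positive definite kernel, the Cauchy--Schwarz inequality gives
\begin{equation}\label{sqrtbd}
|G\mu(x)|^2\le G(x,x)\int G\mu\,d\mu\le G(x,x)\,\|G\mu\|_\YY\,\|\mu\|_{TV}.
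\end{equation}
This holds for every compact set $\YY$. It reflects the fact that the Nystr\"om extension is an isometry of native spaces \cite[Lemma~4]{fw}, which also underlies the geometric harmonics of Coifman and Lafon \cite{cl}. We know of no earlier uniform estimate of this type with an exponent better than $1/2$.

Later work on general networks continues to start from the representing measure \cite{mm}, or estimates the error on the manifold \cite{mo}. Restricted radial kernels on $C^\infty$ manifolds are studied by Fuselier and Wright \cite{fw} and by Hangelbroek, Rieger, and Wright \cite{hrw}, with the error again measured on the manifold. The theory of superconvergence \cite{schaback,ksw} improves native space estimates for functions in the range of the integral operator or of its powers. On a $C^\infty$ manifold this operator is elliptic, and the exponent $1$ at a fixed point $x\notin\YY$ follows from standard regularity theory. That argument is not uniform as $x$ approaches $\YY$, and it does not reveal the dependence on the smoothness of $\YY$.

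The following heuristic describes this dependence. Corrugate a flat piece of the manifold by the height function $a\cos(t_1/\delta)$. A bound in $C^k$ allows $a=\delta^k$. Give $\mu$ the density $\cos(t_1/\delta)$, so that the positive mass is on the crests and the negative mass is in the troughs. From a distance, $\mu$ looks like a double layer of strength $a$. On the manifold itself, $G\mu$ has size only $\delta^{q+r}+a^2$. Comparing the two sizes gives the exponent $\theta$.

Two topics in elliptic equations are related. The Agmon--Miranda maximum principle \cite{agmon,pv} bounds solutions of higher order equations by their full Dirichlet data. In our problem no normal derivative is given. For hinged plates with oscillating boundaries, Arrieta and Lamberti \cite{al} analyze the critical amplitude $\delta^{3/2}$, beyond which zero boundary values force a zero normal derivative in the limit. This phenomenon, related to the Babu\v{s}ka--Sapondzhyan paradox, is analogous to our lower threshold $k=(q+r)/2$.

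The new results are the following.
\begin{itemize}
\item We improve the exponent in \eqref{sqrtbd} whenever $k>(q+r)/2$, uniformly up to the manifold. In this range, an $L^p$ error on $\YY$ also controls the pointwise error off $\YY$.
\item For $k>q+r$ we obtain a maximum principle. Every uniform error bound on $\YY$ then holds on $\RR^Q$, regardless of how the network with centers on $\YY$ was trained.
\item The exponents are sharp. The lower bounds apply to all recovery procedures, even with exact data at freely chosen points.
\end{itemize}

\section{The set-up and main theorems}\label{mainsect}

\subsection{Kernels}

Let $1\le q<Q$ be integers, let $r>0$, and put
$$
m=q+r.
$$
We take $G(x,y)=\Phi(x-y)$, where $\Phi(x)=\int\hat\Phi(\xi)e^{ix\cdot\xi}d\xi$ and $\hat\Phi$ is a radial $C^\infty$ function satisfying
\begin{equation}\label{symbol}
\hat\Phi(\xi)\ge c(1+|\xi|)^{-Q-r},\qquad |\partial^\alpha\hat\Phi(\xi)|\le c_\alpha(1+|\xi|)^{-Q-r-|\alpha|}\quad\mbox{for all }\alpha .
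\end{equation}

\begin{example}
{\rm The Mat\'ern kernel of parameter $r/2$ has $\hat\Phi(\xi)=c(1+|\xi|^2)^{-(Q+r)/2}$. For $r=1$ this is the Laplace kernel $\exp(-|x-y|)$.}
\end{example}

\subsection{Manifolds}

For $k>1$, write $k=k_0+k_1$ with $k_0$ an integer and $0<k_1\le1$. The $C^k$ norm is the sum of the supremum norms of the derivatives of order at most $k_0$ and the $k_1$-H\"older seminorms of those of order $k_0$. The closed ball with center $x$ and radius $\rho$ is denoted by $\BB(x,\rho)$.

\begin{definition}\label{manifolddef}
Let $k>1$ and $L\ge1$. The class $\M_k(L)$ consists of the non-empty compact sets $\YY\subset\BB(0,L)$ with the following property. For every $y\in\YY$, there are orthonormal coordinates $(t,z)\in\RR^q\times\RR^{Q-q}$ with origin $y$ in which $\YY$ coincides, inside $\BB(y,1/L)$, with the graph of a function $h:\RR^q\to\RR^{Q-q}$ satisfying $\|h\|_{C^k}\le L$.
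\end{definition}

Every compact $C^k$ submanifold of dimension $q$ without boundary belongs to some $\M_k(L)$. The spaces $L^p(\YY)$ refer to the surface measure $\sigma$. We write $d(x)=\mathsf{dist}(x,\YY)$ and
$$
\theta=\min\{1,\max\{1/2,k/m\}\}.
$$

\noindent\textbf{Constant convention.} \emph{The letter $c$ stands for positive constants that may change at each occurrence. They may depend on $\Phi,Q,q,k,L,p$, and on the reference manifold $\YY_0$ when there is one. They do not otherwise depend on $\YY$, nor on the measures or scales involved. We write $A\sim B$ if $A\le cB$ and $B\le cA$.}

\subsection{Main theorems}

\begin{theorem}\label{maintheo}
Let $k>1$, $k\ne m$, $\YY\in\M_k(L)$, and let $\mu$ be a measure on $\YY$. Then
\begin{equation}\label{mainbd}
\|G\mu\|\le c\,\|G\mu\|_\YY^{\theta}\,\|\mu\|_{TV}^{1-\theta}.
\end{equation}
If $k>m/2$ and $1\le p<\infty$, then also
\begin{equation}\label{lpbd}
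|G\mu(x)|\le c\,\big(1+d(x)^{-q/p}\big)\,\|G\mu\|_{L^p(\YY)}^{\theta}\,\|\mu\|_{TV}^{1-\theta},\qquad x\notin\YY.
\end{equation}
For $k=m$, both estimates hold with $\epsilon\log(2+\|\mu\|_{TV}/\epsilon)$ in place of $\epsilon^\theta\|\mu\|_{TV}^{1-\theta}$, where $\epsilon$ is the respective norm of $G\mu$ on $\YY$.
\end{theorem}

Let $\YY_0\subset\RR^Q$ be a compact $C^\infty$ manifold of dimension $q$ without boundary. Let $\mathsf{Emb}_k(\YY_0)$ be the set of embeddings in the $C^k$ closure of $C^\infty(\YY_0,\RR^Q)$. This is an open subset of a Banach space.

\begin{theorem}\label{generictheo}
Let $1<k<m$, and let $\omega:[0,\infty)\to[0,\infty)$ be continuous and increasing, with $\omega(\epsilon)=o(\epsilon^\theta)$ as $\epsilon\downarrow0$. For all $\psi$ in a dense $G_\delta$ subset of $\mathsf{Emb}_k(\YY_0)$, there is no constant $C$ such that
\begin{equation}\label{falsebd}
\|G\mu\|\le C\omega(\|G\mu\|_\YY)\quad\mbox{for all measures $\mu$ on $\YY=\psi(\YY_0)$ with }\|\mu\|_{TV}\le1.
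\end{equation}
\end{theorem}

For the recovery problem we use the target functions of \cite{mhaskar}, with the admissibility condition normalized:
$$
\KK(\YY)=\{G\tau:\ \mathsf{supp}(\tau)\subseteq\YY,\ |\tau|(\BB(x,\rho))\le\rho^q\mbox{ for all }x\in\RR^Q,\ \rho>0\}.
$$
For $A\subseteq\RR^Q$, let
$$
\mathsf{rec}_N(\YY;A)=\inf_{x_1,\cdots,x_N\in\YY}\ \inf_{\mathcal A}\ \sup_{f\in\KK(\YY)}\|f-\mathcal A(f(x_1),\cdots,f(x_N))\|_A,
$$
where $\mathcal A$ ranges over all mappings from $\RR^N$ to functions on $A$.

\begin{theorem}\label{rectheo}
Let $k>1$, $k\ne m$, and let $L$ be sufficiently large, depending on $Q,q,k$. For $N\ge1$,
\begin{equation}\label{recbd}
\sup_{\YY\in\M_k(L)}\mathsf{rec}_N(\YY;\YY)\sim N^{-1-r/q},\qquad
\sup_{\YY\in\M_k(L)}\mathsf{rec}_N(\YY;\RR^Q)\sim N^{-\theta(1+r/q)}.
\end{equation}
Both upper bounds are attained by a procedure whose output is a network with at most $N$ centers on $\YY$. Moreover, every $f\in\KK(\YY)$ is within $cN^{-1-r/q}$ of some such network, uniformly on $\RR^Q$.
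\end{theorem}

\begin{rem}
{\rm As in \cite{mhaskar}, the ambient space may be taken to be a cube, provided it is large enough. Indeed, let $\zeta\in C_c^\infty(\RR^Q)$ equal $1$ on $\BB(0,L)$. By \eqref{symbol}, $\zeta\,\Phi(x-\circ)=\Phi*\varphi_x$ for large $|x|$, where $\|\varphi_x\|_{L^1}\to0$ as $|x|\to\infty$. Since $G\mu(x)=\int\varphi_x\,G\mu$, the maximum of $|G\mu|$ is attained in a fixed ball.}
\end{rem}

\section{Examples and applications}\label{appsect}

\subsection{The Laplace kernel}

Let $G(x,y)=\exp(-|x-y|)$ and $k=2$, which corresponds to the usual assumption of bounded curvature. For surfaces, $\theta=2/3$. For every $q\ge3$, $\theta=1/2$. Thus, for $q\ge3$, the optimal error from $N$ samples has order $N^{-1-1/q}$ on the manifold and $N^{-1/2-1/(2q)}$ off it.

\subsection{Extension of continuous functions and eigenfunctions}

Networks with centers on $\YY$ are dense in $C(\YY)$. Indeed, a measure $\mu$ that annihilates them has $\int G\mu\,d\mu=0$, and so vanishes by \eqref{symbol}. Part (a) below follows from this fact and \eqref{mainbd}. Part (b) is \eqref{mainbd} with $d\mu=\lambda^{-1}\phi\,d\nu$.

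\begin{cor}
Let $\YY\in\M_k(L)$.\\
{\rm (a)} If $k>m$, every $f\in C(\YY)$ has a unique extension $\tilde f$ such that $\|\tilde f-P\|\le c\|f-P\|_\YY$ for all networks $P$ with centers on $\YY$.\\
{\rm (b)} Let $k\ne m$, let $\nu$ be a probability measure on $\YY$, and let $\phi=\lambda^{-1}\int G(\circ,y)\phi(y)d\nu(y)$ be the Nystr\"om extension of an eigenfunction. Then $\|\phi\|\le c\lambda^{\theta-1}\|\phi\|_\YY$.
\end{cor}

\subsection{Kernel interpolation}

Away from the manifold, ordinary interpolation achieves the rate in \eqref{recbd}. Recall that a set is $\delta$-distinguishable if its points are at least $\delta$ apart. A maximal such subset of $\YY$ has $\sim\delta^{-q}$ points.

\begin{cor}\label{interpcor}
Let $k>\max(1,m/2)$, $k\ne m$, $\YY\in\M_k(L)$, and let $\C$ be a maximal $\delta$-distinguishable subset of $\YY$, with $\delta$ sufficiently small. If $P$ is the network with centers $\C$ that interpolates $f\in\KK(\YY)$ on $\C$, then
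$$
|f(x)-P(x)|\le c\,(1+d(x)^{-q})\,\delta^{\min(k,m)},\qquad x\notin\YY.
$$
\end{cor}

The estimate through the native space norm gives $\delta^{m/2}$ here. The corollary is proved in Section~\ref{lastsect}.

\subsection{The Gaussian kernel}

A smoother kernel requires a smoother manifold. For $G(x,y)=\exp(-|x-y|^2)$ and $Q\ge q+2$, no exponent above $1/2$ holds uniformly on $\M_k(L)$, for any $k$ and all large $L$.

To see this, let $\YY_0$ be a unit $q$-sphere about the origin in $\{x_Q=0\}$. In a chart, put $v=\zeta(t)\cos(t_1/\delta)$ with a fixed smooth cut-off $\zeta\not\equiv 0$. Let $\YY$ and $\mu$ be the images of $\YY_0$ and $v\,d\sigma$ under $y\mapsto y+\delta^kv(y)\mathbf e_Q$. This map changes the kernel on the manifold by $\O(\delta^{2k})$. The integrals of $v$ against smooth functions decay faster than any power of $\delta$. Hence $\|G\mu\|_\YY\le c\delta^{2k}$. On the other hand, for small $\delta$,
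$$
G\mu(\mathbf e_Q)=e^{-2}\int\big(1+2\delta^kv+\O(\delta^{2k})\big)v\,d\sigma\ge c\delta^k.
$$

\section{Proofs}\label{pfsect}

To prove Theorem~\ref{maintheo}, we test $\mu$ against localized $C^k$ functions at every scale (Section~\ref{molsect}). We write each wavelet on $\YY$ as a potential plus an error by inverting the kernel on a tangent plane (Section~\ref{tangentsect}). When $2k>m$ the errors can be summed, and positive definiteness controls the remaining coarse scales (Section~\ref{uppersect}). The lower bounds rest on the construction in Section~\ref{lowersect}.

If $k\le m/2$, Theorem~\ref{maintheo} follows from \eqref{sqrtbd}. If $k>m$, we may decrease $k$ to any number greater than $m$, at the cost of enlarging $L$. Since $m>1$, we may therefore assume in Sections~\ref{molsect}--\ref{uppersect} that
\begin{equation}\label{krange}
\max(1,m/2)<k<m+\gamma,\qquad\mbox{where }\eta=\min(1,k-1),\quad\gamma=\eta/2.
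\end{equation}

\subsection{Molecules and the dyadic decomposition}\label{molsect}

For an integer $j\ge0$ and a function $g$ on $\RR^Q$ or $\RR^q$, put
$$
|g|_{j,x}=\|g(x+2^{-j}\circ)\|_{C^k(\BB(0,1))},\qquad w_j(x)=1+2^j|x|.
$$
For $n\le j$ we have
\begin{equation}\label{rescale}
|g|_{n,x}\le c\sup_{x'\in\BB(x,2^{-n})}\Big\{|g(x')|+2^{(j-n)k}|g-g(x')|_{j,x'}\Big\}
\le c\,2^{(j-n)k}\sup_{x'\in\BB(x,2^{-n})}|g|_{j,x'}.
\end{equation}
Here the H\"older quotients at distances above $2^{-j}$ are estimated by the supremum of the derivatives of order $k_0\ge1$.

Borrowing a term from \cite{fj}, we call $g:\RR^Q\to\RR$ a \emph{$j$-molecule at $x_0$ of size $a$} if
$$
|g|_{j,x}\le a\,w_j(x-x_0)^{-Q-1}\quad\mbox{for all }x.
$$
No vanishing moments are required. Fix a measure $\mu$ on $\YY$, and let
$$
A_j=2^{-jr}\sup\Big|\int g\,d\mu\Big|,\qquad B_l=\sum_{j=0}^l2^{-(l-j)k}A_j,
$$
where the supremum is over all $j$-molecules of size $1$. These numbers are finite, and $A_j\le c2^{jk}A_0$ by \eqref{rescale}. Only $\O(2^{jq})$ members of a smooth partition of unity at scale $2^{-j}$ meet $\YY$. Hence, for every $g\in C^k$,
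\begin{equation}\label{globaltest}
\Big|\int g\,d\mu\Big|\le c\,2^{jm}A_j\sup_x|g|_{j,x}.
\end{equation}

Let $\beta:\RR^Q\to[0,1]$ be smooth and radial, equal to $1$ on $\BB(0,1)$ and supported in $\BB(0,2)$. Define $\Phi_j$ by $\sum_{j=0}^l\hat\Phi_j(\xi)=\beta(2^{-l}\xi)\hat\Phi(\xi)$. By \eqref{symbol},
\begin{equation}\label{dyadic}
\Phi=\sum_{j\ge0}\Phi_j,\qquad\Phi_j(x)=2^{-jr}\phi_j(2^jx),
\end{equation}
where $\{\phi_j\}$ is bounded in the Schwartz space $\Sch$. Put $u=G\mu$, $u_j=\Phi_j*\mu$, and $U_l=\sum_{j\le l}u_j$. The definition of $A_j$ gives
\begin{equation}\label{ujbd}
\|\partial^\alpha u_j\|\le c_\alpha2^{j|\alpha|}A_j,\qquad \|U_l\|_{C^k}\le c2^{lk}B_l,\qquad |u_j(x)|\le cA_j(1+2^jd(x))^{-q-1}.
\end{equation}
For the last estimate, when $2^jd(x)\ge1$, we first multiply $\Phi_j(x-\circ)$ by $1-\beta(2(x-\circ)/d(x))$, which equals $1$ on $\YY$.

\subsection{Comparison with a tangent plane}\label{tangentsect}

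Choose at most $c$ smooth functions $\zeta$ whose sum is $1$ on $\YY$, each supported in a ball $\BB(y,1/(4L))$ with $y\in\YY$. Fix one of them, together with the coordinates in Definition~\ref{manifolddef}. Let $\zeta^*$ be smooth, supported in $\BB(y,1/L)$, and equal to $1$ on $\BB(y,1/(2L))$. The derivatives of all these functions can be bounded independently of $\YY$. Put $\psi(t)=(t,h(t))$ and $\pi(t,z)=t$. For a function $v$ on $\RR^q$, define a measure $\nu_v$ on $\YY$ by
$$
\int g\,d\nu_v=\int_{\RR^q}(\zeta g)(\psi(s))\,v(s)\,ds.
$$

Fix $t_0\in\RR^q$ and let $x_0=\psi(t_0)$. On the tangent plane at $x_0$ we have the operators
$$
F_jv(t)=\int\Phi_j\big(D\psi(t_0)(t-s)\big)v(s)\,ds,\qquad F=\sum_jF_j.
$$
The operator $F$ is the Fourier multiplier with the even symbol
$$
\mathfrak a(\xi)=(2\pi)^q\int_{\RR^{Q-q}}\hat\Phi\big(\xi-Dh(t_0)^T\xi',\xi'\big)\,d\xi'.
$$
By \eqref{symbol}, uniformly in $t_0$,
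\begin{equation}\label{flatsymbol}
\mathfrak a(\xi)\ge c(1+|\xi|)^{-m},\qquad|\partial^\alpha\mathfrak a(\xi)|\le c_\alpha(1+|\xi|)^{-m-|\alpha|}.
\end{equation}

Let $H(x)=\big(0,\ h(t_0)+Dh(t_0)(\pi x-t_0)-h(\pi x)\big)$. The shears $\Sigma_\varrho=\mathrm{id}+\varrho H$, $0\le\varrho\le1$, have inverses $\mathrm{id}-\varrho H$ and are uniformly bi-Lipschitz. Also, $\Sigma_1\psi(s)=x_0+D\psi(t_0)(s-t_0)$. Define
$$
K_j(x,s)=\zeta(\psi(s))\,\Phi_j(x-\psi(s))-\zeta(x)\,\Phi_j(\Sigma_1x-\Sigma_1\psi(s)).
$$
For a function $K$ of two such variables, the \emph{mixed norm} $|K|_{j,x,s}$ is the $C^k$ norm on $\BB(0,1)$ of the map $s'\mapsto K(x+2^{-j}\circ,s+2^{-j}s')$, which takes values in $C^k(\BB(0,1))$. This norm is submultiplicative up to a constant.

\begin{lemma}\label{kernellemma}
For every $M>0$ and all $j,x,s$,
\begin{equation}\label{kernelbd}
|K_j|_{j,x,s}\le c_M2^{-jr}\,(2^{-j}+|s-t_0|)^\eta\,w_j(x-\psi(s))^{-M}.
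\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{align*}
K_j(x,s)={}&\big(\zeta(\psi(s))-\zeta(x)\big)\Phi_j(x-\psi(s))\\
&-\zeta(x)\big(H(x)-H(\psi(s))\big)\cdot\int_0^1\nabla\Phi_j\big(\Sigma_\varrho x-\Sigma_\varrho\psi(s)\big)d\varrho.
\end{align*}
Write $w=w_j(x-\psi(s))$. In the rescaled variables $x',s'$, the argument $2^j(\Sigma_\varrho x-\Sigma_\varrho\psi(s))$ takes the form $Z+f_1(x')-f_2(s')$. Here $Z$ is constant, $1+|Z|\sim w$, and $f_1,f_2$ are bounded in $C^k$.

Let $\phi$ belong to a bounded subset of $\Sch$. Multiply $\phi(Z+\circ)$ by a fixed cut-off equal to $1$ on the range of $f_1-f_2$, and expand it in a Fourier series on a larger cube. The coefficient at frequency $\xi$ is $\O((1+|\xi|)^{-M}w^{-M})$ for every $M$. The mixed norm of $e^{i\xi\cdot f_1}e^{-i\xi\cdot f_2}$ grows at most polynomially in $\xi$. Hence $\phi(Z+f_1-f_2)$ has mixed norm at most $c_Mw^{-M}$.

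The factor $\zeta(\psi(s))-\zeta(x)$ has mixed norm at most $c2^{-j}w$. Next, $|DH(x)|\le c|\pi x-t_0|^\eta$. The rescaled higher derivatives and top H\"older seminorm of $2^jH$ are $\O(2^{-j\eta})$. So $2^j(H(x)-H(\psi(s)))$ has mixed norm at most $cw^2(2^{-j}+|s-t_0|)^\eta$. Together with \eqref{dyadic}, these bounds give \eqref{kernelbd}.
\end{proof}

\begin{lemma}\label{errorlemma}
Let $v_0$ belong to a fixed bounded subset of $\Sch(\RR^q)$, let $l\ge0$, and put
$$
v(s)=2^{lm}v_0(2^l(s-t_0)),\qquad e_j=\Phi_j*\nu_v-\zeta\cdot(F_jv)\circ\pi.
$$
{\rm (a)} If $j\le l$ and all moments of $v_0$ vanish, then $e_j$ agrees on $\YY$ with a $j$-molecule at $x_0$ of size $c2^{-\eta j}2^{(l-j)(r-k)}$.\\
{\rm (b)} The functions $\sum_{j>l}e_j$ and $\sum_{j>l}\Phi_j*\nu_v$ agree on $\YY$ with $l$-molecules at $x_0$ of sizes $c2^{-\gamma l}$ and $c$, respectively.
\end{lemma}

\begin{proof}
On $\YY$, and also on the graph of $h$, we have $e_j(x)=\int K_j(x,s)v(s)ds$.

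(a) Since $w_j(x-x_0)\le cw_j(x-\psi(s))w_j(s-t_0)$, Lemma~\ref{kernellemma} gives
$$
|K_j|_{j,x,s}\le c2^{-j(r+\eta)}w_j(s-t_0)^{Q+2}w_j(x-x_0)^{-Q-1}.
$$
Subtract from $K_j(\circ,s)$ its Taylor polynomial of degree $k_0$ in $s$ at $t_0$. This does not change the integral. The norm $|\cdot|_{j,x}$ of the remainder is at most $c(2^j|s-t_0|)^k$ times the bound just displayed. (If $2^j|s-t_0|>1$, estimate the two terms separately.) Since $w_j\le w_l$,
$$
\int(2^j|s-t_0|)^kw_j(s-t_0)^{Q+2}|v(s)|ds\le c2^{lr}2^{-(l-j)k}.
$$
This proves (a).

(b) Let $j>l$, $E_j=e_j\circ\psi$, and $W(t)=w_l(t-t_0)^{-Q-1}$. Placing the derivatives on $v$ gives
\begin{equation}\label{flatbd}
|F_jv|_{l,t}\le c2^{-(j-l)m}W(t).
\end{equation}
Integrating \eqref{kernelbd} against $|v|$ gives
\begin{equation}\label{firstbd}
|E_j|_{j,t}\le c2^{-(j-l)m}2^{-\eta l}W(t).
\end{equation}
Now fix $t$. Let $F_j'$ and $E_j'$ be formed with the tangent plane at $\psi(t)$ instead of $x_0$, but with the same $v$. Lemma~\ref{kernellemma}, with $t$ in place of $t_0$, gives $|E_j'|_{j,t}\le c2^{-(j-l)m}2^{-\eta j}W(t)$. The difference $E_j-E_j'=(\zeta\circ\psi)(F_j'v-F_jv)$ satisfies the bound in \eqref{flatbd}. After we subtract its value at $t$, passing from scale $l$ to scale $j$ gains a factor $2^{-(j-l)}$. Hence
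\begin{equation}\label{secondbd}
|E_j-E_j(t)|_{j,t}\le c2^{-(j-l)(m+\eta)}W(t).
\end{equation}
Using the geometric mean of \eqref{firstbd} and \eqref{secondbd} in \eqref{rescale}, we obtain
$$
|E_j|_{l,t}\le c2^{-\gamma l}2^{-(j-l)(m+\gamma-k)}W(t).
$$
By \eqref{krange}, the sum $E=\sum_{j>l}E_j$ satisfies $|E|_{l,t}\le c2^{-\gamma l}W(t)$. Therefore
$$
\zeta^*(x)\,E(\pi x)\,\beta\big(2^l(x-\psi(\pi x))\big)
$$
is an $l$-molecule at $x_0$ of size $c2^{-\gamma l}$. It agrees on $\YY$ with $\zeta^*\sum_{j>l}e_j$.

The remaining part is $(1-\zeta^*)\sum_{j>l}\Phi_j*\nu_v$. It involves only pairs with $|x-\psi(s)|\ge c$, for which each derivative of $\Phi_j$ is $\O(2^{-jM}w_j(x-\psi(s))^{-M})$ for every $M$. So it is an $l$-molecule at $x_0$ of size $c2^{-l}$. This proves the first assertion. The second follows by extending $(\zeta\circ\psi)\sum_{j>l}F_jv$ in the same way as $E$, using \eqref{flatbd}.
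\end{proof}

\subsection{Proof of Theorem~\ref{maintheo}}\label{uppersect}

Let $1\le p\le\infty$ and $\epsilon=\|u\|_{L^p(\YY)}$. Fix an integer $J\ge0$, and put
$$
\Omega=\epsilon\sum_{i=0}^J2^{i(m-k)}+2^{-Jk}\|\mu\|_{TV},\qquad \epsilon_n=2^{nq/p}\epsilon,\qquad\Omega_n=2^{nq/p}\Omega.
$$
No constant below depends on $J$. Fix also $\kappa$ with $m/2<\kappa<\min(k,m)$.

\medskip\noindent\emph{Step 1: the partial sums on $\YY$.}
Take $v$ as in Lemma~\ref{errorlemma}, where $\int v_0=1$ and all other moments of $v_0$ vanish. By \eqref{ujbd}, $2^{-lr}\int U_l\,d\nu_v$ differs from $(\zeta U_l)(x_0)$ by at most $cB_l$. H\"older's inequality gives $2^{-lr}|\int u\,d\nu_v|\le c\epsilon_l$. By Lemma~\ref{errorlemma}(b),
$$
2^{-lr}\Big|\int(u-U_l)d\nu_v\Big|=2^{-lr}\Big|\int\sum_{j>l}\Phi_j*\nu_v\,d\mu\Big|\le cA_l.
$$
Since $t_0$ is arbitrary, summation over the functions $\zeta$ gives
\begin{equation}\label{Ulbd}
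\|U_l\|_\YY\le c(\epsilon_l+B_l).
\end{equation}

\medskip\noindent\emph{Step 2: a recursion for $A_n$.}
We use the inhomogeneous Meyer wavelet basis of $L^2(\RR^q)$ \cite{meyer}, normalized as $\chi_\lambda=\chi(2^l(\circ-t_\lambda))$, $\lambda\in\Lambda_l$, $l\ge0$. Here $t_\lambda\in2^{-l}\ZZ^q$, and $\chi$ ranges over finitely many Schwartz functions. For $l\ge1$, $\hat\chi$ is supported in an annulus.

For $l\ge1$, take $t_0=t_\lambda$ and $v_\lambda=F^{-1}\chi_\lambda$. By \eqref{flatsymbol}, $v_\lambda$ has the form required in Lemma~\ref{errorlemma}(a). That lemma yields
\begin{equation}\label{parametrix}
\zeta\cdot\chi_\lambda\circ\pi=G\nu_{v_\lambda}+\sum_{j=0}^lg_{\lambda,j}\qquad\mbox{on }\YY,
\end{equation}
where $g_{\lambda,j}$ is a $j$-molecule at $\psi(t_\lambda)$ of size $c2^{-\gamma j}2^{(l-j)(r-k)}$. For $l=0$ the same holds with $v_\lambda=0$.

Let $g$ be an $n$-molecule at $x_*$ of size $1$, and let $t_*=\pi x_*$. Expand $g\circ\psi=\sum_l\sum_{\lambda\in\Lambda_l}b_\lambda\chi_\lambda$. The bound $\|g\circ\psi\|_{L^1}\le c2^{-nq}$ and Taylor's formula give, respectively,
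$$
\sum_{\lambda\in\Lambda_l}|b_\lambda|\le c2^{-(n-l)q}\quad(l<n),\qquad
|b_\lambda|\le c2^{-(l-n)k}w_n(t_\lambda-t_*)^{-Q-1}\quad(\lambda\in\Lambda_l,\ l\ge n).
$$
In particular, the expansion converges uniformly. Put
$$
I_l=2^{-nr}\Big|\int\zeta\sum_{\lambda\in\Lambda_l}b_\lambda\,\chi_\lambda\circ\pi\,d\mu\Big|.
$$
For $l<n$, \eqref{parametrix} and the identity $\int G\nu\,d\mu=\int u\,d\nu$ give
\begin{equation}\label{coarse}
I_l\le c2^{-(n-l)m}\Big(\epsilon_n+\sum_{j\le l}2^{-\gamma j}2^{-(l-j)k}A_j\Big).
\end{equation}
For $l\ge n$ we claim that
\begin{equation}\label{fine}
\begin{split}
I_l\le{}& c2^{(l-n)(m-k)}\epsilon_n+c2^{-(l-n)(2k-m)}\sum_{j\le n}2^{-\gamma j}2^{-(n-j)k}A_j\\
&+cA_n\sum_{j=n+1}^l2^{-\gamma j}2^{-(l-j)(2k-m)}.
\end{split}
\end{equation}
The first term comes from H\"older's inequality and the bound
$$
\sum_{\lambda\in\Lambda_l}|b_\lambda v_\lambda(s)|\le c2^{lm-(l-n)k}w_n(s-t_*)^{-Q-1}.
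$$
The second accounts for the $g_{\lambda,j}$ with $j\le n$, since $\sum_{\lambda\in\Lambda_l}|b_\lambda|\le c2^{(l-n)(q-k)}$. For $n<j\le l$, we add the molecules before integrating. We have
$$
\sum_{\lambda\in\Lambda_l}w_n(t_\lambda-t_*)^{-Q-1}w_j(x-\psi(t_\lambda))^{-Q-1}\le c2^{(l-j)q}w_n(x-\psi(t_*))^{-Q-1}.
$$
This is clear if $|x-\psi(t_*)|\le2^{-n}$. Otherwise, it follows by splitting the sum according to whether $|x-\psi(t_\lambda)|\le|x-\psi(t_*)|/2$. By \eqref{rescale}, $\sum_{\lambda\in\Lambda_l} b_\lambda g_{\lambda,j}$ is therefore an $n$-molecule of size
$$
c\,2^{(j-n)k}\cdot2^{-(l-n)k}\cdot2^{-\gamma j}2^{(l-j)(r-k)}\cdot2^{(l-j)q}=c\,2^{-\gamma j}2^{-(l-j)(2k-m)}.
$$
This proves \eqref{fine}.

For $l>n+J$ we use instead the trivial bound $I_l\le c2^{-(l-n)k}\|\mu\|_{TV}$. We now sum over $l$ and over the functions $\zeta$, and take the supremum over $g$. Since $2k>m$, this gives
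\begin{equation}\label{recursion}
A_n\le c\Omega_n+c\sum_{j\le n}2^{-\gamma j}2^{-(n-j)\kappa}A_j.
\end{equation}
For large $n$, the term $j=n$ can be absorbed on the left. For the other $n$, we have $A_n\le cA_0$. We may assume $\mu\ne0$. The ratios $\rho_n=A_n/(\Omega_n+2^{-n\kappa}A_0)$ then satisfy $\rho_n\le c+c\sum_{j<n}2^{-\gamma j}\rho_j$. By the discrete Gronwall inequality they are bounded. As $\kappa<k$, it follows that
\begin{equation}\label{decay}
A_n\le B_n\le c(\Omega_n+2^{-n\kappa}A_0).
\end{equation}

\medskip\noindent\emph{Step 3: the bound $A_0\le c\Omega$.}
Take $n=0$ in Step 2. For every $l_0$,
$$
\sum_{l>l_0}I_l\le c\Omega+cA_0\sum_{l>l_0}\sum_{j\le l}2^{-\gamma j}2^{-(l-j)(2k-m)}.
$$
The double series converges. Fix $l_0$ so that the last term, summed over the functions $\zeta$, is at most $A_0/2$. The terms with $l\le l_0$, from all the charts, add up to a function $\tilde g$ in a fixed bounded subset of $\Sch(\RR^Q)$. Thus
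\begin{equation}\label{smoothtest}
A_0\le c\Omega+2\sup_{\tilde g}\Big|\int\tilde g\,d\mu\Big|.
\end{equation}
For any $l$, write $\tilde g=g_1+g_2$, where $g_1$ is obtained by applying the multiplier $\beta(2^{-l}\xi)$. Then $g_2$ is a $0$-molecule of size $c2^{-l}$. The Cauchy--Schwarz inequality and \eqref{symbol} give
$$
\Big|\int g_1\,d\mu\Big|^2\le c\int\beta(2^{-l}\xi)\hat\Phi(\xi)\Big|\int e^{i\xi\cdot y}d\mu(y)\Big|^2d\xi=c\int U_l\,d\mu.
$$
In a chart, $V=(\zeta U_l)\circ\psi$ satisfies $\|V\|_{\RR^q}\le c\|U_l\|_\YY$ and $\|V\|_{C^k}\le c2^{lk}B_l$. Interpolating the intermediate derivatives, we get $\sup_t|V|_{l,t}\le c(\|U_l\|_\YY+B_l)$. Since $\zeta U_l=\zeta^*\cdot V\circ\pi$ on $\YY$, the estimates \eqref{globaltest}, \eqref{Ulbd}, and \eqref{decay} imply
$$
\int U_l\,d\mu\le c2^{lm}A_l(\epsilon_l+B_l)\le c2^{lm}(\Omega_l+2^{-l\kappa}A_0)^2.
$$
Hence \eqref{smoothtest} gives
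$$
A_0\le c2^{lm/2}\Omega_l+c\big(2^{-l}+2^{-l(\kappa-m/2)}\big)A_0.
$$
As $\kappa>m/2$, a sufficiently large fixed $l$ yields $A_0\le c\Omega$. By \eqref{decay}, $A_n\le B_n\le c\Omega_n$ for all $n$.

\medskip\noindent\emph{Step 4: conclusion.}
Let $x\notin\YY$, and let $l\ge0$ be the least integer with $2^ld(x)\ge1$. By \eqref{ujbd}, $|u(x)-U_l(x)|\le c\Omega_l$. If $p<\infty$ or $l=0$, then $|U_l(x)|\le c\sum_{j\le l}\Omega_j\le c\Omega_l$. If $p=\infty$ and $l\ge1$, then \eqref{ujbd} and \eqref{Ulbd} give
$$
|U_l(x)|\le\|U_l\|_\YY+c\,d(x)\sum_{j\le l}2^jA_j\le c\Omega.
$$
In all cases, $|u(x)|\le c(1+d(x)^{-q/p})\Omega$.

If $k>m$ or $\epsilon=0$, let $J\to\infty$. Otherwise, choose $2^{Jm}\sim\|\mu\|_{TV}/\epsilon$, which is possible because $\epsilon\le c\|\mu\|_{TV}$. This gives all the assertions.
\qed

\subsection{Corrugated manifolds}\label{lowersect}

From now on $k>1$ is arbitrary. Of the notation in Sections~\ref{molsect}--\ref{uppersect}, we retain only $\Phi_j$ and $w_j$.

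\begin{theorem}\label{lowertheo}
Let $\YY_0\subset\RR^Q$ be a compact $C^\infty$ manifold of dimension $q$ without boundary. There are $b_0,\delta_0,c_0>0$ such that, for $0<b\le b_0$ and $0<\delta\le\delta_0$, there is a $C^\infty$ embedding $\psi_1$ of $\YY_0$ with $\|\psi_1-\mathrm{id}\|_{C^k}\le cb$ whose image $\YY$ has the following property. For every $\C\subset\YY$ with at most $c_0\delta^{-q}$ points, there is a measure $\mu$ on $\YY$ with $|\mu|(\BB(x,\rho))\le c\rho^q$ for all $x,\rho$, and
$$
G\mu=0\mbox{ on }\C,\qquad\|G\mu\|_\YY=\delta^m,\qquad\|G\mu\|\ge cb\,\delta^{\theta m}.
$$
\end{theorem}

We use the following facts about pseudodifferential operators of type $(1,0)$ on a closed manifold; see \cite[Chapter~7 and Section~13.8]{taylor}. They obey the usual symbol calculus. An injective, self-adjoint, elliptic operator has an inverse of the opposite order. An operator of order $s$ maps the H\"older--Zygmund space $C_*^{s'}$ to $C_*^{s'-s}$ for every real $s'$. The last fact holds on $\RR^q$ as well, with a norm controlled by the seminorms of the symbol.

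\medskip
\begin{proof}
Fix a chart $|t|<2$ on $\YY_0$, and a smooth cut-off $\zeta\ge0$ supported in it and equal to $1$ for $|t|\le1$. Let $\n$ be a smooth normal field on $\YY_0$ with unit length on the support of $\zeta$. Put
$$
a=b\,\delta^{\max(k,m/2)},\qquad h=a\,\zeta(t)\cos(t_1/\delta),\qquad\psi_\varrho(y)=y+\varrho\,h(y)\n(y),\quad0\le\varrho\le1.
$$
Then $\|h\n\|_{C^k}\le cb$ and $a\le b\delta$. For small $b$, the $\psi_\varrho$ are uniformly bi-Lipschitz embeddings. Define operators on $\YY_0$ by
$$
T_\varrho v(y)=\int\Phi(\psi_\varrho(y)-\psi_\varrho(y'))v(y')d\sigma(y'),\qquad
Sv(y)=\int\n(y)\cdot\nabla\Phi(y-y')v(y')d\sigma(y').
$$

\noindent\emph{Step 1: the unperturbed operators.}
In coordinates that flatten $\YY_0$, restricting a pseudodifferential kernel to $\YY_0$ amounts to integrating its symbol over the normal frequencies. For $T_0$ and $S$ these integrals converge, since $m>1$. Thus $T_0$ has order $-m$, with principal symbol
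$$
\mathfrak p(y,\xi)=(2\pi)^q\int_{(T_y\YY_0)^\perp}\hat\Phi(\xi+\xi')d\xi'\sim(1+|\xi|)^{-m},\qquad\xi\in T_y\YY_0.
$$
It is self-adjoint, and it is injective because $\hat\Phi>0$. So $T_0^{-1}$ has order $m$. The symbol of order $1-m$ of $S$ is the corresponding integral of $i\,\n\cdot\xi'\,\hat\Phi(\xi+\xi')$. It vanishes because $\hat\Phi$ is radial. Hence $S$ has order $-m$, and $R=T_0^{-1}S^*$ has order $0$.

Choose $0<\vartheta<1$ with $m+\vartheta$ not an integer. Let $\mathcal V$ and $\mathcal F$ be the spaces $C^s(\YY_0)$ with $s=\vartheta$ and $s=m+\vartheta$, respectively, normed by $\|g\|_{\YY_0}+\delta^s\|g\|_{C^s}$. Then $T_0:\mathcal V\to\mathcal F$ is an isomorphism. The $j$-th dyadic block of $T_0^{-1}g$ is bounded by $c\min(2^{jm}\|g\|_{\YY_0},2^{-j\vartheta}\|g\|_{C^{m+\vartheta}})$. Therefore
\begin{equation}\label{T0inv}
\|T_0^{-1}\|_{\mathcal F\to\mathcal V}\le c\delta^{-m}.
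\end{equation}
On either space, multiplication by $h$ has norm at most $ca$. The operators $R$ and $R^*$ have norms at most $c\delta^{-\vartheta}$ there, since they are bounded on $C^\vartheta$ and $C^{m+\vartheta}$. Also, $SR$ has order $-m$. Hence
\begin{equation}\label{smallops}
\|Rh\|_{\mathcal V\to\mathcal V}+\|hR^*\|_{\mathcal F\to\mathcal F}\le cb,\qquad\|hSRh\|_{\mathcal V\to\mathcal F}\le ca^2\le cb^2\delta^m.
\end{equation}

\noindent\emph{Step 2: the second derivative in $\varrho$.}
We show that
\begin{equation}\label{secondder}
\|\partial_\varrho^2T_\varrho\|_{\mathcal V\to\mathcal F}\le cb^2\delta^m.
\end{equation}
The kernel of this operator is the sum over $j$ of
$$
\mathcal K_j(y,y')=\nabla^2\Phi_j(\psi_\varrho(y)-\psi_\varrho(y'))[Z,Z],\qquad Z=(h\n)(y)-(h\n)(y').
$$
If $2^j\delta\le1$, the $y$-derivatives of $\mathcal K_j$ of order $i$ are at most $ca^22^{j(2-r)}\delta^{-i}w_j(y-y')^{-Q-1}$. So this term has operator norm at most $ca^22^{j(2-m)}$.

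Now consider the terms with $2^j\delta>1$. Outside a fixed neighborhood of the diagonal, they contribute $\O(a^2\delta^M)$ for every $M$. We may thus localize to a chart, with coordinates $t$ for $y$ and $t-s$ for $y'$. There,
$$
\psi_\varrho(y)-\psi_\varrho(y')=D_1(t,s)s,\qquad Z=(a/\delta)D_2(t,s)s,
$$
where $|D_1(t,s)s|\ge c|s|$, and the derivatives of order $i\ge0$ of the matrices $D_1,D_2$ are $\O(\delta^{-i})$. Consequently,
$$
|\partial_t^\alpha\partial_s^{\alpha'}\mathcal K_j|\le c_{\alpha,\alpha',M}\,(a/\delta)^22^{-jr}\delta^{-|\alpha|}2^{j|\alpha'|}w_j(s)^{-M}.
$$
Dilate $t$ and $s$ by $1/\delta$, and take the Fourier transform in $s$. The sum of these terms becomes a symbol whose derivative $\partial_t^\alpha\partial_\xi^{\alpha'}$ is bounded by
$$
ca^2\delta^{m-2}\sum_{2^j\delta>1}(2^j\delta)^{-m-|\alpha'|}\Big(1+\frac{|\xi|}{2^j\delta}\Big)^{-M}\le ca^2\delta^{m-2}(1+|\xi|)^{-m-|\alpha'|}.
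$$
The dilation turns the norms of $\mathcal V$ and $\mathcal F$ into the ordinary H\"older norms. So these terms together have operator norm at most $ca^2\delta^{m-2}$.

The total is at most $ca^2$ if $m>2$, and at most $ca^2\delta^{m-2}\log(2/\delta)$ if $m\le2$. Since $a^2\le b^2\min(\delta^m,\delta^{2k})$ and $k>1$, \eqref{secondder} follows in both cases.

\medskip\noindent\emph{Step 3: inversion of $T_1$.}
The derivative of $T_\varrho$ at $\varrho=0$ is $hS+S^*h$. Taylor's formula therefore gives
$$
T_1=(I+hR^*)\,T_0\,(I+Rh)+E,\qquad E=\int_0^1(1-\varrho)\,\partial_\varrho^2T_\varrho\,d\varrho-hSRh.
$$
By \eqref{smallops} and \eqref{secondder}, $\|E\|_{\mathcal V\to\mathcal F}\le cb^2\delta^m$. For small $b$, we invert the two outer factors by Neumann series, and then treat $E$ as a perturbation using \eqref{T0inv}. This shows that $T_1:\mathcal V\to\mathcal F$ is invertible, and
\begin{equation}\label{T1inv}
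\|T_1^{-1}-T_0^{-1}\|_{\mathcal F\to\mathcal V}\le cb\,\delta^{-m}.
\end{equation}

\noindent\emph{Step 4: the measure.}
For suitable $c_0$ and small $\delta$, at least $2c_0\delta^{-q}$ of the disjoint balls $\BB(2\pi\delta\lambda,\delta)$, $\lambda\in\ZZ^q$, lie in $\{|t|\le1\}$. Let $\Lambda$ index those among them that miss $\psi_1^{-1}(\C)$. Then $|\Lambda|\ge c_0\delta^{-q}$. Take a smooth $\chi\ge0$ supported in $\BB(0,1)$ with maximum $1$, and put
$$
g=\delta^m\sum_{\lambda\in\Lambda}\chi(t/\delta-2\pi\lambda),\qquad v=T_1^{-1}g.
$$
Let $\mu$ be the image of $v\,d\sigma$ under $\psi_1$. Then $(G\mu)\circ\psi_1=g$. Since $\|g\|_{\mathcal F}\le c\delta^m$, we have $\|v\|_{\YY_0}\le c$. It remains to bound $\|G\mu\|$ from below.

By the symbol calculus, and since $\mathfrak p$ is even in $\xi$,
$$
T_0^{-1}h=\frac{h}{\mathfrak p(y,\nabla t_1/\delta)}+\O(a\delta^{1-m})\qquad\mbox{for }|t|\le1.
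$$
On the support of $g$ we have $h\ge a/2$. Hence $T_0^{-1}h\ge ca\delta^{-m}$ there, for small $\delta$. Also $g\ge0$ and $\int g\,d\sigma\ge c\delta^m$. By \eqref{T1inv}, for small $b$,
$$
\int hv\,d\sigma\ge\int g\,T_0^{-1}h\,d\sigma-cab\ge ca.
$$
Choose a fixed $Z_0\in C_c^\infty(\RR^Q)$ with $Z_0(y+z)=z\cdot\n(y)$ for $y\in\YY_0$ and small normal vectors $z$ at $y$. Then $Z_0\circ\psi_1=h$. By \eqref{symbol}, $Z_0=\Phi*\varphi$ with $\varphi\in\Sch$. Therefore
$$
ca\le\int Z_0\,d\mu=\int_{\RR^Q}\varphi(x)\,G\mu(x)\,dx\le\|\varphi\|_{L^1}\|G\mu\|.
$$
If $k\le m$, then $a=b\delta^{\theta m}$ and we are done. If $k>m$, we use $\|G\mu\|\ge\delta^m$ instead.
\end{proof}

\subsection{Proofs of the remaining statements}\label{lastsect}

\noindent{\sc Proof of Theorem~\ref{generictheo}.}
For an integer $C\ge1$, let $\mathcal Z_C$ be the set of embeddings satisfying \eqref{falsebd}. For the image $\mu$ of a fixed measure on $\YY_0$, both sides of \eqref{falsebd} depend continuously on $\psi$. So $\mathcal Z_C$ is closed.

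Every non-empty open set of embeddings contains a smooth embedding $\psi$. Apply Theorem~\ref{lowertheo} to $\psi(\YY_0)$, with $\C=\emptyset$ and with $b$ so small that $\psi_1\circ\psi$ stays in the open set for all $\delta$. If $\psi_1\circ\psi\in\mathcal Z_C$, then $cb\delta^{\theta m}\le C\omega(c\delta^m)$. This fails for small $\delta$. So $\mathcal Z_C$ has empty interior, and Baire's theorem completes the proof.
\qed

\noindent{\sc Proof of Theorem~\ref{rectheo}.}
For the lower bounds, apply Theorem~\ref{lowertheo} to a unit $q$-sphere about the origin, with a small fixed $b$ and with $\delta\sim N^{-1/q}$ satisfying $N\le c_0\delta^{-q}$. By the inverse function theorem, the resulting manifolds belong to a fixed class $\M_k(L)$. For any $N$ sample points, we obtain two functions $\pm cG\mu\in\KK(\YY)$ with zero data. Every procedure has error at least $c\|G\mu\|_A$ on one of them.

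For the upper bounds we may assume that $N$ is large. Partition $\YY$ into $\O(\delta^{-q})$ Borel cells, each within distance $\delta$ of its own point of a maximal $\delta$-distinguishable set. Let $\Pi$ be the space of polynomials on $\RR^Q$ of degree less than $n=\lfloor m\rfloor+1$.

First, let $f=G\tau\in\KK(\YY)$. As in \cite[Theorem~5.3]{mhaskar}, Tchakaloff's theorem replaces the positive and negative parts of $\tau$ on each cell by positive measures with at most $\dim\Pi+1$ atoms in its closure and the same integrals on $\Pi$. By \eqref{dyadic} and Taylor's formula, this changes $\Phi_j*\tau$ by at most $c2^{-jm}(2^j\delta)^n$ if $2^j\delta\le1$, and by at most $c2^{-jr}\delta^q$ otherwise. Summing over $j$, we obtain a network with $\O(\delta^{-q})$ centers and error at most $c\delta^m$ on $\RR^Q$. (This is a routine discretization; compare \cite{dr}.)

Next, $\|\partial^\alpha(\Phi_j*\tau)\|\le c2^{j(|\alpha|-m)}$. Taking Taylor polynomials of the terms with $2^j\delta\le1$, we see that $f$ is within $c\delta^m$ of an element of $\Pi$ on the closure $K$ of any cell. Choose Fekete points for $\Pi|_K$, that is, points of $K$ maximizing the absolute value of the Vandermonde determinant of a basis. The associated Lagrange functions are bounded by $1$ on $K$. Consequently, if $f,f_1\in\KK(\YY)$ agree at all these $\O(\delta^{-q})$ points, then $\|f-f_1\|_\YY\le c\delta^m$. Theorem~\ref{maintheo} gives $\|f-f_1\|\le c\delta^{\theta m}$.

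The procedure samples at these points, selects any $f_1\in\KK(\YY)$ consistent with the data, and returns the network constructed above for $f_1$. We take $\delta$ to be a sufficiently large constant multiple of $N^{-1/q}$.
\qed

\noindent{\sc Proof of Corollary~\ref{interpcor}.}
We combine the usual doubling argument \cite{schaback} with \eqref{lpbd}. Let $\mathcal E(\mu)=\int G\mu\,d\mu$. We use two standard facts \cite[Theorems~3.14 and 12.3]{wendland}.
\begin{enumerate}
\item For $y\in\YY$, there is a measure $\ell_y$ on $\C\cap\BB(y,c\delta)$, with $\|\ell_y\|_{TV}\le c$, that reproduces the value at $y$ of all polynomials of degree at most $k_0$ in a graph chart. It can be chosen measurably in $y$.
\item A measure $\nu$ with masses $a_i$ at the points of $\C$ satisfies $\mathcal E(\nu)\ge c\delta^r\sum a_i^2$.
\end{enumerate}

For any $\tau$ on $\YY$ with $|\tau|(\BB(x,\rho))\le c\rho^q$, put $\tau'=\int\ell_y\,d\tau(y)$. If $2^j\delta\le1$, Taylor's formula in each of the two variables shows that $\Phi_j$ contributes at most $c2^{-jm}(2^j\delta)^{2k}$ to $\mathcal E(\tau-\tau')$. Otherwise it contributes at most $c2^{-jr}\delta^q$. Since $2k>m$, we get $\mathcal E(\tau-\tau')\le c\delta^m$.

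Write $f=G\tau$, $P=G\tau_\C$, and $\mu=\tau-\tau_\C$. In the inner product associated with $\mathcal E$, the measure $\mu$ is orthogonal to all measures on $\C$. Hence
$$
\mathcal E(\mu)+\mathcal E(\tau_\C-\tau')=\mathcal E(\tau-\tau')\le c\delta^m.
$$
The second fact and the Cauchy--Schwarz inequality give $\|\tau_\C-\tau'\|_{TV}\le c$, so that $\|\mu\|_{TV}\le c$. Finally, with $d\tau_1=\mathrm{sign}(G\mu)\,d\sigma$,
$$
\|G\mu\|_{L^1(\YY)}=\int G\mu\,d(\tau_1-\tau_1')\le\mathcal E(\mu)^{1/2}\mathcal E(\tau_1-\tau_1')^{1/2}\le c\delta^m.
$$
The corollary follows from \eqref{lpbd} with $p=1$.
\qed

\section{Conclusions}

For radial kernels of finite smoothness, we have found the sharp exponent with which the error of a network on a manifold controls its error in the ambient space. We have also found the optimal rate for recovering a Nystr\"om extension from samples.

These results separate the existence of a good out-of-sample approximation from the possibility of learning it. The rates in \cite{mhaskar} need no smoothness of the manifold. To guarantee the same rates from data, one needs essentially $q+r$ derivatives. The exponents remain independent of the ambient dimension, but the smoothness required grows with the intrinsic dimension and with the smoothness of the kernel.

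We have not determined whether the logarithm at $k=q+r$ is necessary, and we have not tracked the dependence of the constants on $Q$. Manifolds with boundary are not covered by our proofs.

\begin{thebibliography}{99}
\bibitem{agmon} S.~Agmon, Maximum theorems for solutions of higher order elliptic equations, \emph{Bull. Amer. Math. Soc.} 66 (1960), 77--80.
\bibitem{al} J.~M.~Arrieta and P.~D.~Lamberti, Higher order elliptic operators on variable domains. Stability results and boundary oscillations for intermediate problems, \emph{J. Differential Equations} 263 (2017); arXiv:1502.04373.
\bibitem{cl} R.~R.~Coifman and S.~Lafon, Geometric harmonics: a novel tool for multiscale out-of-sample extension of empirical functions, \emph{Appl. Comput. Harmon. Anal.} 21 (2006), 31--52.
\bibitem{dr} R.~DeVore and A.~Ron, Approximation using scattered shifts of a multivariate function, \emph{Trans. Amer. Math. Soc.} 362 (2010), 6205--6229.
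\bibitem{fj} M.~Frazier and B.~Jawerth, Decomposition of Besov spaces, \emph{Indiana Univ. Math. J.} 34 (1985), 777--799.
\bibitem{fw} E.~Fuselier and G.~B.~Wright, Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates, \emph{SIAM J. Numer. Anal.} 50 (2012); arXiv:1007.2825.
\bibitem{hrw} T.~Hangelbroek, C.~Rieger, and G.~B.~Wright, Kernel approximation beyond the native space -- with applications to approximation on manifolds, arXiv:2606.28564.
\bibitem{ksw} T.~Karvonen, G.~Santin, and T.~Wenzel, General superconvergence for kernel-based approximation, arXiv:2505.11435.
\bibitem{meyer} Y.~Meyer, \emph{Wavelets and Operators}, Cambridge University Press, 1992.
\bibitem{mhaskar} H.~N.~Mhaskar, Dimension independent bounds for general shallow networks, \emph{Neural Networks} 123 (2020), 142--152; arXiv:1908.09880.
\bibitem{mm} H.~N.~Mhaskar and T.~Mao, Tractability of approximation by general shallow networks, \emph{Anal. Appl.} 22 (2024).
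\bibitem{mo} H.~N.~Mhaskar and R.~O'Dowd, Learning on manifolds without manifold learning, \emph{Neural Networks} 181 (2025).
\bibitem{pv} J.~Pipher and G.~Verchota, A maximum principle for biharmonic functions in Lipschitz and $C^1$ domains, \emph{Comment. Math. Helv.} 68 (1993), 385--414.
\bibitem{schaback} R.~Schaback, Superconvergence of kernel-based interpolation, \emph{J. Approx. Theory} 235 (2018); arXiv:1607.04219.
\bibitem{taylor} M.~E.~Taylor, \emph{Partial Differential Equations}, Vols.~II and III, second edition, Springer, 2011.
\bibitem{wendland} H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.
\end{thebibliography}

\end{document}
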